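# Unrolling Conjugate Gradient: Accelerated Super-Efficiency and a Sharp Divergence Threshold for Latent Gaussian Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic unrolling fits latent Gaussian models by backpropagating through $I$ steps of a linear solver. Its existing guarantee is a gradient error of $\mathcal O(I\rho^{2I})$ for gradient descent and steepest descent, where $\rho=1-\Theta(1/\iota)$ at condition number $\iota$. This leaves out conjugate gradient (CG), the solver used in practice. We introduce *dithered unrolling*, a randomization of CG that needs no additional solves and no spectral information. With high probability, its error is $\mathcal O(\rho_{\rm CG}^{2I})$, where $\rho_{\rm CG}=1-\Theta(1/\sqrt\iota)$ and the prefactor is polynomial in the dimension and independent of $I$. For unmodified CG, we determine the exact worst-case exponential rate: the gradient converges uniformly if and only if $\iota<9$. For polynomial parameterizations, we also show that unmodified CG has error $\mathcal O(I^2\rho_{\rm CG}^{2I})$ on average over the parameter.

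## 1. Introduction

Latent Gaussian models (LGMs) include factor analysis, sparse Bayesian learning and state-space models. Their likelihood gradients involve one posterior covariance matrix per data point, which is costly in high dimensions.

Lin et al. (2023) avoid these matrices through *probabilistic unrolling*, which solves a few random linear systems iteratively and differentiates through the solver. Their main optimization result (their Proposition 5.2) bounds the error of the resulting *network gradient* by $\mathcal O(I\rho^{2I})$. Here $\rho=(\iota-1)/\iota$ for gradient descent and $\rho=(\iota-1)/(\iota+1)$ for steepest descent. The doubled exponent is known as super-efficiency.

All of their experiments use CG, and they suggest that the gradient should benefit from its faster rate
$$\rho_{\rm CG}:=\frac{\sqrt\iota-1}{\sqrt\iota+1}.$$
The difficulty is that backpropagation passes through the data-dependent coefficients of CG. Moreover, CG terminates within $D$ steps in dimension $D$, so a meaningful bound must control its constants.

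**Contributions** We show in which senses the suggestion holds.

1. After a simple randomization, CG achieves $\mathcal O(\rho_{\rm CG}^{2I})$ for every LGM, dataset and parameter value. This accelerates the rate and removes the factor $I$.
2. Without randomization, the worst-case rate is an explicit number $\gamma(\iota)>\rho_{\rm CG}^2$. It exceeds one exactly when $\iota>9$, and it is attained in sparse Bayesian learning.
3. Without randomization, the rate $\rho_{\rm CG}^2$ still holds on average along parameter segments of polynomially parameterized models.

| Solver | Network gradient error | Source |
|---|---|---|
| Gradient or steepest descent | $\mathcal O(I\rho^{2I})$ | Lin et al. (2023) |
| Chebyshev, given spectral bounds | $\mathcal O(I^2\rho_{\rm CG}^{2I})$ | Scieur et al. (2022) with Ablin et al. (2020) |
| Dithered CG, high probability | $\mathcal O(\rho_{\rm CG}^{2I})$ | Prop. 5.1 below |
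| CG, worst case | between $c\gamma^I$ and $CI^5\gamma^I$ | Prop. 5.2 below |
| CG, parameter average | $\mathcal O(I^2\rho_{\rm CG}^{2I})$ | Prop. 5.3 below |

## 2. Background: Probabilistic Unrolling

An LGM generates each of $N$ observations from a latent vector $z\in\mathbb R^D$:
$$z\sim\mathcal N(\nu_\theta,\Gamma_\theta^{-1}),\qquad y\mid z\sim\mathcal N(\Phi_\theta z+\eta_\theta,\Psi_\theta^{-1}).$$
All coefficients are continuously differentiable in $\theta$. Rows belonging to missing entries are deleted, so the quantities below depend on the data index $n$, which we usually suppress. The complete-data negative log-likelihood is $\frac12z^\top A_\theta z-b_\theta^\top z+c_\theta$, where
$$A_\theta=\Gamma_\theta+\Phi_\theta^\top\Psi_\theta\Phi_\theta,\qquad b_\theta=\Gamma_\theta\nu_\theta+\Phi_\theta^\top\Psi_\theta(y-\eta_\theta).$$
Throughout, $\iota>1$ is an upper bound on the condition numbers of the matrices $A_\theta$.

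**Gradients** Draw independent probes $\delta_1,\dots,\delta_K\sim\mathcal N(0,A_\theta)$ and hold them fixed during differentiation. Define weights and right-hand sides by
$$(\omega_0,u_0)=(1,b_\theta),\qquad(\omega_k,u_k)=(1/K,\delta_k),\quad 1\le k\le K.\tag{1}$$
Let $x_k^{\langle I\rangle}$ be the $I$-th solver iterate for $A_\theta x=u_k$. The *Monte Carlo gradient* and *network gradient* of Lin et al. can be written as
$$g^\#=\nabla_\theta\Big[c_\theta-\frac12\sum_k\omega_ku_k^\top A_\theta^{-1}u_k\Big],$$
$$\widetilde g^{\langle I\rangle}=\nabla_\theta\Big[c_\theta+\sum_k\omega_k\Big(\frac12x_k^{\langle I\rangle\top}A_\theta x_k^{\langle I\rangle}-u_k^\top x_k^{\langle I\rangle}\Big)\Big].\tag{2}$$
Their averages over the data are $h^\#$ and $\widetilde h^{\langle I\rangle}$. The exact gradient is $h^\star=\mathbb E h^\#$.

For a single system with residual $r=u-Ax^{\langle I\rangle}$, define the *energy error* $F_I(A,u):=\frac12r^\top A^{-1}r$. Completing the square gives
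$$\widetilde g^{\langle I\rangle}-g^\#=\sum_k\omega_k\nabla_\theta F_I(A_\theta,u_k).\tag{3}$$

**Conjugate Gradient** We run CG from zero in exact arithmetic, and use the following standard facts (Saad, 2003, Ch. 6). The residual is $r=p(A)u$, where $p$ minimizes the energy error among polynomials of degree at most $I$ with $p(0)=1$. It satisfies
$$r^\top q(A)u=0\ \ \text{whenever }\deg q<I,\qquad F_I\le2\rho_{\rm CG}^{2I}\,u^\top A^{-1}u.\tag{4}$$
If $r\neq0$, then $p$ has degree $I$, depends smoothly on $(A,u)$, and has all its zeros between the extreme eigenvalues of $A$.

If the residual vanishes, CG stops and only the executed steps are differentiated. The corresponding term in (3) is then zero, because it is the derivative of a nonnegative function at a zero.

## 3. Method: Dithered Unrolling

Our analysis identifies two causes of instability: nearly equal eigenvalues, and right-hand sides nearly orthogonal to an eigenvector. We address each with one modification.

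**Mixing the Right-Hand Sides** Replace the first two pairs in (1) by
$$(\omega_0,u_0)=\Big(\frac1{2K},\sqrt K\,b_\theta+\delta_1\Big),\qquad(\omega_1,u_1)=\Big(\frac1{2K},\sqrt K\,b_\theta-\delta_1\Big).$$
By the parallelogram law, $g^\#$ is unchanged for every realization of the probes. The weights now sum to one, and each $u_k$ is Gaussian with covariance $A_\theta$.

**Dithering the Matrix** Fix $\tau\in(0,1]$. Independently of the probes, draw a diagonal matrix $M$ with independent entries uniform on $[1,1+\tau]$. Run CG with preconditioner $M$, and evaluate (2) with $M$ held fixed.

The method still solves $K+1$ systems per data point, with $\mathcal O(D)$ extra work per system and iteration. Since $h^\#$ is unchanged, so is the statistical error $h^\#-h^\star$.

## 4. Related Work

**Backpropagating through Solvers.** The study of differentiated iterations goes back to Gilbert (1992). Ablin et al. (2020) explain super-efficiency by bounding the gradient error with the product of the solver error and the Jacobian error. Mehmood and Ochs (2020) treat the heavy-ball method, and Mehmood et al. (2026) treat general contractions. Scieur et al. (2022) prove a Jacobian rate of $\mathcal O(I^2\rho_{\rm CG}^I)$ for Chebyshev iteration under a commutativity assumption, which gives the second row of our table. These accelerated methods need spectral bounds in advance, and their analyses do not cover the adaptive coefficients of CG.

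**Differentiating Krylov Methods.** Gratton et al. (2014) derive formulas and bounds for the Jacobian of CG with respect to the right-hand side. Christianson (2018) studies differentiation at termination, and Krämer et al. (2024) derive adjoints of the Lanczos iteration. Singh et al. (2026) compare the derivative of Lanczos quadrature with a fixed-basis approximation. Their bound contains a basis-sensitivity factor whose growth with depth is not quantified. To our knowledge, the rates proved here for the CG network gradient are new.

**Clustered Eigenvalues.** O'Leary et al. (2007) show that Gauss quadrature can change sharply when a point of the measure splits into a cluster. Our lower bound uses this mechanism, together with the interpolation description of CG on $I+1$ eigenvalues (Greenbaum, 1979). We add the optimal placement of the eigenvalues and a matching upper bound.

**Randomization.** Meyer et al. (2024) use the estimate of Minami (1996) to separate eigenvalues for Krylov methods by an additive diagonal perturbation. We adapt their argument to a preconditioner, which preserves the solution. Random diagonal preconditioners also appear in exact linear algebra (Eberly and Kaltofen, 1997). Our mixing step is an antithetic form of Gaussian sampling by perturbation (Papandreou and Yuille, 2010).

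## 5. Theoretical Analysis

A dot denotes differentiation along a unit direction in $\theta$. Unlabeled norms are Euclidean or spectral. For one system, put
$$v=A^{-1/2}u,\qquad w=A^{-1/2}\dot u,\qquad H=A^{-1/2}\dot AA^{-1/2}.$$
Let $\beta_0$, $\beta_1$ and $\xi$ bound $\|A^{-1/2}b\|$, $\|A^{-1/2}\dot b\|$ and $\|H\|$, respectively, over all data points and unit directions. We write $C$ for absolute constants, and $c_\iota,C_\iota$ for positive constants that depend only on $\iota$.

### 5.1 Optimization Error with Dithering

**Proposition 5.1.** *Fix any LGM, dataset, parameter $\theta$ and $\epsilon\in(0,1)$. Define*
$$\Lambda=\log\frac{8NK}\epsilon,\qquad V=\sqrt K\beta_0+\sqrt D+\sqrt{2\Lambda},\qquad \Xi=\frac{CD^3\Lambda^2\log(2\iota)}{\tau^2\epsilon}\big(\sqrt K\beta_1+\xi V\big).$$
*With probability at least $1-\epsilon$, dithered unrolling satisfies, for all $I\ge1$ simultaneously,*
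$$\|\widetilde h^{\langle I\rangle}-h^\#\|\le\Xi\,\max_{n,k}F_I^{(n,k)},\tag{5}$$
*where $F_I^{(n,k)}$ are the energy errors of its solves. If $\tau=1/D$, then on the same event*
$$\|\widetilde h^{\langle I\rangle}-h^\#\|\le2e^{2\sqrt\iota/(\iota-1)}\,V^2\,\Xi\;\rho_{\rm CG}^{2I}.\tag{6}$$

The factor $e^{2\sqrt\iota/(\iota-1)}$ is below $17$ when $\iota\ge2$. By (5), the gradient also inherits any faster convergence that the solver achieves on a favorable spectrum. The first power of $F_I$ is the best possible for a single system, since $\dot A=A$ and $\dot u=0$ give $\dot F_I=-F_I$.

The proof is in Appendix A.1. It avoids the Jacobian of CG altogether. Instead, the next lemma (proved in Appendix A.4) shows that the gradient error is a quadratic form in the solver error, with coefficients independent of depth.

**Lemma 5.4.** *Write $v=\sum_{i=1}^mv_iq_i$, where $v_i>0$ and the $q_i$ are unit eigenvectors of $A$ with distinct eigenvalues $\lambda_i$. Let $w_i=q_i^\top w$, $H_{ij}=q_i^\top Hq_j$ and $e_i=q_i^\top A^{-1/2}r$. For CG and every $I\geq1$,*
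$$\dot F_I=\sum_i\Big(\frac{w_i}{v_i}-\frac{H_{ii}}2\Big)e_i^2+\sum_{i\ne j}\frac{\lambda_j}{\lambda_i-\lambda_j}\Big[H_{ij}\frac{v_j}{v_i}e_i^2+H_{ii}\Big(e_j^2-\frac{v_j}{v_i}e_ie_j\Big)\Big].\tag{7}$$
*Let $\chi=(\sum_iv_i^{-2})^{1/2}$ and $\Delta=\min_{i\ne j}|\lambda_i-\lambda_j|/\max(\lambda_i,\lambda_j)$, with $\Delta=1$ if $m\le1$. Then*
$$|\dot F_I|\le2\chi\big(\|w\|+3\|H\|\|v\|/\Delta\big)F_I.\tag{8}$$

### 5.2 Worst-Case Error without Dithering

We now return to the original right-hand sides (1) and unpreconditioned CG. Let $W_I(\iota)$ be the supremum of $|\dot F_I|$ over systems of any dimension with condition number at most $\iota$ and $\|v\|,\|w\|,\|H\|\le1$. Define
$$s=2\sqrt{\frac\iota{\iota+3}},\qquad\gamma(\iota)=\Big(\frac{s-1}{s+1}\Big)^2\,\frac{2+s}{2-s}.$$

**Proposition 5.2.** *For every $\iota>1$ and all sufficiently large $I$,*
$$c_\iota\gamma(\iota)^I\le W_I(\iota)\le C_\iota I^5\gamma(\iota)^I.\tag{9}$$
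*In particular, $W_I(\iota)\to0$ if and only if $\iota<9$.*

*For each such $I$, there is a sparse Bayesian learning model with one free parameter, $D=I+1$, condition number $\iota$ and $\xi\le1$, for which*
$$\mathbb E\,\widetilde h^{\langle I\rangle}-h^\star\ge c_\iota\gamma(\iota)^I.\tag{10}$$
*This holds for all $N$ and $K$ and all data with entries in $[-1,1]$. When $N=K=1$, we also have $\widetilde h^{\langle I\rangle}-h^\#\ge c_\iota\gamma(\iota)^I$ with probability bounded away from zero.*

We have $\gamma(\iota)>\rho_{\rm CG}^2$ for every $\iota>1$, and $\gamma(\iota)\sim4\iota/27$ as $\iota\to\infty$. Hence (6) fails for unmodified CG, even with any other polynomial prefactor in $D$. Since (10) is a bias, drawing more probes does not help.

The proof is in Appendix A.2. Its upper bound rests on the following inequality, which we derive from Koebe's growth theorem in Appendix A.5.

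**Lemma 5.5.** *If $A$ has spectrum in $[1,\iota]$ and the $I$-th CG residual $r=p(A)u$ is nonzero, then*
$$\|r\|\max_{[1,\iota]}|p|\le C_\iota I^2\gamma(\iota)^I\|u\|.$$

### 5.3 Average Error without Dithering

The unstable parameter values are rare, whatever the eigenvalue gaps of the model.

**Proposition 5.3.** *Let $\theta\in[0,1]$ parameterize a segment on which the entries of $A_\theta$ and $b_\theta$ are polynomials of degree at most $\kappa\ge1$. Suppose that the bounds $\iota$, $\beta_0$ and $\|H\|_F\le\xi_F$ hold on the whole segment. If $\rho_{\rm CG}^{2I}\le1/8$, then unmodified CG satisfies*
$$\int_0^1\mathbb E\,\big|\widetilde h^{\langle I\rangle}-h^\#\big|\,d\theta\le C\kappa\big(\beta_0^2+D(1+\xi_F)\big)\,I^2\rho_{\rm CG}^{2I}.$$

The proof is in Appendix A.3. One can take $\kappa=3$ whenever $\nu,\Gamma,\Phi,\eta,\Psi$ vary affinely, as in factor analysis and sparse Bayesian learning.

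**Insights on Unrolling Depth** Since $\rho_{\rm CG}\le e^{-2/\sqrt\iota}$, bound (6) gives error at most $\varepsilon$ once $I\ge\frac14\sqrt\iota\,\log(34V^2\Xi/\varepsilon)$, for $\iota\geq2$. The bounds of Lin et al. require depth proportional to $\iota$.

Because (5) holds at all depths at once, it also justifies choosing $I$ from the observed residuals. That rule is unsafe without dithering. In the model of Prop. 5.2 with $\iota>9$, the expected energy errors are $\mathcal O(9^{-I})$ while the bias grows exponentially.

These comparisons are at equal depth. Running $2I$ steps of CG without backpropagating through them also gives error $\mathcal O(\rho_{\rm CG}^{2I})$.

## 6. Conclusion

We extended the super-efficiency guarantee of probabilistic unrolling to conjugate gradient. The squared accelerated rate holds with high probability after dithering, and on average without it. In the worst case, the rate of the unmodified method is exactly $\gamma(\iota)$. Our results assume exact arithmetic, and we have not optimized the polynomial prefactors. Their behavior in finite precision remains open.

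## A. Proofs for Section 5

Multiplying $A$ by a positive constant and $u$ by its square root leaves $F_I,v,w,H$ unchanged. At a fixed $\theta$, we may therefore assume that $A$ has spectrum in $[1,\iota]$.

### A.1 Proposition 5.1

*Proof.* Preconditioned CG is ordinary CG on $\hat A=M^{-1/2}AM^{-1/2}$ and $\hat u=M^{-1/2}u$, with the same energy error. The matrix $O=\hat A^{-1/2}M^{-1/2}A^{1/2}$ is orthogonal, and
$$\hat v=Ov,\qquad\hat w=Ow,\qquad\hat H=OHO^\top.$$
So (8) applies with the original norms, and with $\chi$ and $\Delta$ computed from $(\hat A,\hat u)$. We bound these two quantities separately.

*(I) Eigenvalue Gaps.* We use Minami's estimate in the following form (Combes et al., 2009, Cor. 2.4). Add to a fixed symmetric $D\times D$ matrix a diagonal matrix with independent entries whose densities are at most $1/\tau$. The probability that the sum has at least two eigenvalues in a given interval of length $l$ is at most $\frac12(Dl/\tau)^2$.

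The spectrum of $\hat A$ lies in $[1/2,\iota]$. For $T\ge1$, the grid $\{\frac12(1+1/T)^j\}_{j\geq0}$ has at most $4T\log(2\iota)$ points in this interval.

Suppose two eigenvalues $\lambda'\le\lambda$, counted with multiplicity, satisfy $\lambda-\lambda'\le\lambda/T$. Both lie within $t/T$ of the largest grid point $t\le\lambda$. For $y$ in the span of their eigenvectors and $z=M^{-1/2}y$,
$$\|(M-A/t)z\|=\|M^{1/2}(y-\hat Ay/t)\|\le2\|z\|/T.$$
Hence $M-A/t$ has at least two eigenvalues in $[-2/T,2/T]$. For each $t$, this has probability at most $8D^2/(\tau T)^2$. A union bound shows that the spectrum is almost surely simple and that
$$\Pr(1/\Delta>T)\le\frac{\alpha}T,\qquad \alpha:=\frac{32D^2\log(2\iota)}{\tau^2}.\tag{11}$$
For $T<1$ this bound is trivial.

*(II) Eigenvector Components.* If $Z_1,\dots,Z_m$ are Gaussian with unit variances and arbitrary means, then
$$\Pr\Big(\sum_iZ_i^{-2}>T^2\Big)\le\sum_i\mathbb E\min\{1,(TZ_i)^{-2}\}\le\frac{4m}{\sqrt{2\pi}\,T}\le\frac{2m}T.\tag{12}$$
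Given $M$, each $\hat v$ is Gaussian with identity covariance. Therefore $\Pr(\chi>T\mid M)\le2D/T$.

*(III) Averaging.* By Gaussian concentration, all $NK$ probes satisfy $\|A^{-1/2}\delta\|\le\sqrt D+\sqrt{2\Lambda}$, except with probability $\epsilon/8$. In that case every system has $\|v\|\le V$ and $\|w\|\le\sqrt K\beta_1$. Since $\chi$ and $\Delta\le1$ do not depend on the direction of differentiation, (3) and (8) give
$$\|\widetilde h^{\langle I\rangle}-h^\#\|\le6(\sqrt K\beta_1+\xi V)\,Y\max_{n,k}F_I^{(n,k)},\qquad Y:=\frac1N\sum_{n,k}\omega_k\frac{\chi_{nk}}{\Delta_n}.$$

Truncate each $\chi_{nk}$ at $2De^\Lambda$ and each $1/\Delta_n$ at $\alpha e^\Lambda$. This changes $Y$ with probability at most $3NKe^{-\Lambda}=3\epsilon/8$. Integrate the tail bounds, first given $M$ and then over $M$. The truncated version of $Y$ then has mean at most $2D\alpha(1+\Lambda)^2$. By Markov's inequality, it is at most $4D\alpha(1+\Lambda)^2/\epsilon$, except with probability $\epsilon/2$. None of these events involves $I$, which proves (5).

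For (6), the error vanishes when $I\ge D$, so let $I<D$. The condition number of $\hat A$ is at most $(1+1/D)\iota$. Also,
$$\frac{d\log\rho_{\rm CG}}{d\log\iota}=\frac{\sqrt\iota}{\iota-1},$$
which is decreasing in $\iota$. So (4) gives $F_I^{(n,k)}\le2V^2e^{2\sqrt\iota/(\iota-1)}\rho_{\rm CG}^{2I}$. ∎

### A.2 Proposition 5.2

*Proof. (I) Upper Bound.* We may assume $r\ne0$. Since $p(0)=1$, the variation of the CG polynomial has the form $\dot p(t)=tq(t)$ with $\deg q<I$. Its contribution to $\dot F_I$ is $r^\top q(A)u$, which vanishes by (4). Hence
$$\dot F_I=\frac12\frac d{d\theta}\big[u^\top p(A)^2A^{-1}u\big]\quad\text{with }p\text{ held fixed}.\tag{13}$$
Writing $\mathrm Dp$ for the Fréchet derivative, this reads
$$\dot F_I=r^\top A^{-1}\big(p(A)\dot u+\mathrm Dp(A)[\dot A]u\big)-\tfrac12r^\top A^{-1}\dot AA^{-1}r.$$

Let $P=\max_{[1,\iota]}|p|$, so that $\|p(A)\|\le P$ and $\|r\|\le P\|u\|$. Let $B$ be the image of $A$ under an affine map of $[1,\iota]$ onto $[-1,1]$. Denote the Chebyshev polynomials of the first and second kind by $T_j$ and $U_j$. Differentiating the three-term recurrence gives
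$$\mathrm DT_j(B)[\dot B]=U_{j-1}(B)\dot B+2\sum_{i=1}^{j-1}U_{j-1-i}(B)\,\dot B\,T_i(B).$$
This has norm at most $j^2\|\dot B\|$, because $\|T_i(B)\|\le1$ and $\|U_i(B)\|\le i+1$. The Chebyshev coefficients of $p$ have modulus at most $2P$, so $\|\mathrm Dp(A)[\dot A]\|\le C_\iota I^3P\|\dot A\|$. It follows that
$$|\dot F_I|\le C_\iota I^3P\|r\|\big(\|\dot u\|+\|\dot A\|\|u\|\big).$$
Lemma 5.5 now gives the upper bound in (9).

*(II) Construction.* In the rest of the proof, constants in $\asymp$ and $\mathcal O$ depend only on $\iota$. Note that $1<s<2$ and $s^2<\iota$. Put
$$J=I-2,\qquad a=\frac{s-1}{s+1},\qquad d=\frac{2-s}{2+s},$$
so that $a,d<1/3$ and $\gamma=a^2/d$.

Define $\psi(t)=(s^2+1-2t)/(s^2-1)$. Let $A_\theta$ be diagonal with the following $I+1$ entries:

- $J+1$ bulk eigenvalues $\lambda_i\in[1,s^2]$, given by $\psi(\lambda_i)=\cos(i\pi/J)$ for $0\le i\le J$;
- two outliers $\lambda_+=\iota$ and $\lambda_-=\iota-\theta$.

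We evaluate at $\theta=\frac12(\iota-s^2)d^J$, where $\|H\|=1/\lambda_-\le1$. This is the sparse Bayesian learning model with $\Phi=\mathrm{Id}$, $\Psi=\frac12\mathrm{Id}$, $\Gamma_\theta=A_\theta-\frac12\mathrm{Id}$ and $\nu=\eta=0$. Here $b=y/2$, so every right-hand side has $\dot u=0$.

*(III) Interpolation Weights.* Let $\ell_i=\prod_{j\ne i}\lambda_j/(\lambda_j-\lambda_i)$, with indices ranging over all $I+1$ eigenvalues. The bulk eigenvalues are the zeros of $\Omega=(\psi^2-1)U_{J-1}(\psi)$, and $|\Omega'(\lambda_i)|\asymp J$ at each of them.

When $\psi=\frac12(z+z^{-1})$, we have $\Omega=\frac14(z^{-1}-z)(z^{-J}-z^J)$. Using $\iota=3s^2/(4-s^2)$, one checks that
$$\psi(0)=\tfrac12(a+a^{-1}),\qquad \psi(\iota)=-\tfrac12(d+d^{-1}).$$
Thus $|\Omega(0)|\asymp a^{-J}$ and $|\Omega(\lambda_+)|\asymp d^{-J}$. Moreover,
$$1\ge|\Omega(\lambda_-)/\Omega(\lambda_+)|\ge(1-d^J/2)^{J+1}\ge2/3.$$
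For the outliers and for bulk indices $i$, respectively, we obtain
$$|\ell_\pm|=\frac{\lambda_\mp|\Omega(0)|}{\theta\,|\Omega(\lambda_\pm)|}\asymp a^{-J},\qquad|\ell_i|\asymp\frac{|\Omega(0)|}{|\Omega'(\lambda_i)|}\asymp\frac{a^{-J}}J.\tag{14}$$

*(IV) Lower Bound.* Here $u_i$ and $v_i$ denote coordinates. If some $u_i$ vanishes, CG terminates by step $I$ and $\dot F_I=0$. Otherwise, Lagrange interpolation turns the constraint $p(0)=1$ into $\sum_i\ell_ip(\lambda_i)=1$. Minimizing $\sum_iv_i^2p(\lambda_i)^2$ under this constraint gives
$$F_I=\frac1{2S},\qquad S=\sum_iS_i,\qquad S_i=\frac{\ell_i^2}{v_i^2}=\frac{\lambda_i\ell_i^2}{u_i^2}.$$
With $u$ fixed, $\partial_\theta\log S_i=\mathcal O(1)$ in the bulk, while $\partial_\theta\log S_\pm=-2/\theta+\mathcal O(J)$. Since $1/S\le1/S_+\le C_\iota a^{2J}v_+^2$, it follows that
$$\dot F_I=\frac{S_++S_-}{\theta S^2}+\mathcal O\big(Ja^{2J}v_+^2\big).\tag{15}$$

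Let $\mathcal G$ be the set of $v$ with $1\le|v_\pm|\le2$ and $\sum_{i=0}^Jv_i^{-2}\le16(J+1)^2$. On $\mathcal G$, (14) gives $S\asymp S_+\asymp a^{-2J}$. The first term of (15) is therefore of order $a^{2J}d^{-J}=\gamma^J$ on $\mathcal G$, and it is nonnegative everywhere. In the second term, $Ja^{2J}=o(\gamma^J)$.

The vector with $v_\pm=1$ and bulk entries $J^{-1/2}$ lies in $\mathcal G$ and has norm at most $2$. Since $\dot F_I$ is homogeneous of degree two in $u$, rescaling proves the lower bound in (9).

For a probe, $v$ is standard Gaussian. By (12) and independence, $\Pr(\mathcal G)$ is at least a positive absolute constant. So each probe has $\mathbb E\dot F_I\ge c_\iota\gamma^J$ for large $J$. By (15), each data term is at least $-C_\iota Ja^{2J}$. Summing in (3) proves (10), and restricting to $\mathcal G$ proves the claim for $N=K=1$.

Finally,
$$\gamma=\frac{2+(s^3-3s)}{2-(s^3-3s)}.$$
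This is below one exactly when $s^2<3$, that is, when $\iota<9$. ∎

### A.3 Proposition 5.3

*Proof.* Fix a right-hand side $u$, either $b_\theta$ or a constant vector, and write $Q=u^\top A_\theta^{-1}u$. We may assume that $u$ is not identically zero.

*(I) Counting Oscillations.* The moment $\mu_i=u^\top A_\theta^iu$ is a polynomial in $\theta$ of degree at most $\kappa(i+2)$. Let $\mathcal H_j=(\mu_{i+i'+1})_{0\le i,i'<j}$, and let $m$ be the largest $j$ with $\det\mathcal H_j\not\equiv0$.

Outside a finite set of $\theta$, CG terminates at exactly step $m$. There, $F_j=0$ for $j\geq m$, and for $j\le m$,
$$2F_j=Q-(\mu_0,\dots,\mu_{j-1})\,\mathcal H_j^{-1}(\mu_0,\dots,\mu_{j-1})^\top.$$
The term $Q$ cancels in $G_j:=F_j-F_{2j}$, where we replace indices above $m$ by $m$. So $G_j$ agrees, outside the finite set, with a rational function of degree at most $C\kappa j^2$.

By (4), $0\le G_j\le2\rho_{\rm CG}^{2j}Q$. This rational function therefore has no poles in $[0,1]$, and $[0,1]$ splits into at most $C\kappa j^2$ intervals on which it is monotone.

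*(II) Integrating.* Let $\phi(\theta)>0$ be a smooth weight. Integrating by parts on each interval gives
$$\int_0^1|\dot G_j|\phi\,d\theta\le C\kappa j^2\rho_{\rm CG}^{2j}\,R,\qquad R:=\sup_\theta Q\phi+\int_0^1Q|\dot\phi|\,d\theta.$$
Now $F_I=\sum_{i\ge0}G_{2^iI}$ is a finite sum. Since $\rho_{\rm CG}^{2I}\le1/8$, we have $\sum_i4^i\rho_{\rm CG}^{2^{i+1}I}\le2\rho_{\rm CG}^{2I}$. Hence
$$\int_0^1|\dot F_I|\phi\,d\theta\le C\kappa I^2\rho_{\rm CG}^{2I}R.\tag{16}$$

For $u=b_\theta$, take $\phi=1$, which gives $R\le\beta_0^2$.

For a constant $u$, let $\phi$ be the density of $\mathcal N(0,A_\theta)$ at $u$. We have $|\dot Q|\le\xi_FQ$ and $\sup Q\phi\le\int_0^1(Q\phi+|\partial_\theta(Q\phi)|)\,d\theta$, so
$$R\le\int_0^1\big[(1+\xi_F)Q\phi+2Q|\dot\phi|\big]\,d\theta.$$
Under this Gaussian law, $\mathbb EQ=D$ and $\mathbb EQ^2\le3D^2$. The score $\dot\phi/\phi=\frac12(v^\top Hv-\operatorname{Tr}H)$ has second moment $\frac12\|H\|_F^2$. By Cauchy–Schwarz, $\int R\,du\le CD(1+\xi_F)$. Integrating (16) over $u$ by Tonelli's theorem and applying (3) completes the proof. ∎

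### A.4 Lemma 5.4

*Proof.* If $r=0$, both sides of (7) vanish. Otherwise, write $p_i=p(\lambda_i)$, so that $e_i=p_iv_i$ and $\sum_ie_i^2=2F_I$. Let $f(t)=p(t)^2/t$, and let $f[\cdot,\cdot]$ be its divided difference, equal to $f'$ on the diagonal.

The Daleckii–Krein formula (Higham, 2008, Ch. 3) states that, in an eigenbasis of $A$, the derivative $\mathrm Df(A)[\dot A]$ is the entrywise product of $\dot A$ with the divided differences of $f$. Applying it to (13) gives
$$\dot F_I=\sum_iw_iv_ip_i^2+\frac12\sum_{i,j}H_{ij}v_iv_j\lambda_i\lambda_jf[\lambda_i,\lambda_j].$$
The first sum equals $\sum_i(w_i/v_i)e_i^2$.

*(I) Off-diagonal Terms.* For $i\ne j$,
$$\lambda_i\lambda_jf[\lambda_i,\lambda_j]=\frac{\lambda_jp_i^2-\lambda_ip_j^2}{\lambda_i-\lambda_j}.$$
By the symmetry of $H$, these terms sum to $\sum_{i\ne j}\frac{\lambda_j}{\lambda_i-\lambda_j}H_{ij}\frac{v_j}{v_i}e_i^2$.

*(II) Diagonal Terms.* The $i$-th diagonal term is $H_{ii}\big(\lambda_iv_i^2p_ip'(\lambda_i)-e_i^2/2\big)$. Apply the orthogonality in (4) with $q(t)=(p(t)-p_i)/(t-\lambda_i)$. It reads $\sum_j\lambda_jv_j^2p_jq(\lambda_j)=0$, and so
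$$\lambda_iv_i^2p_ip'(\lambda_i)=\sum_{j\ne i}\frac{\lambda_j}{\lambda_i-\lambda_j}\Big(e_j^2-\frac{v_j}{v_i}e_ie_j\Big).$$
This proves (7).

*(III) The Bound.* We have $|\lambda_j/(\lambda_i-\lambda_j)|\le1/\Delta$ and $1/v_i\le\chi$. By Cauchy–Schwarz,
$$\sum_j|H_{ij}|v_j\le\|H\|\|v\|,\qquad\sum_{i,j}\frac{v_j}{v_i}|e_ie_j|\le2F_I\,\chi\|v\|,\qquad m\le\chi\|v\|.$$
Substituting the first two inequalities into (7) gives
$$|\dot F_I|\le2F_I\Big[\chi\|w\|+\frac{\|H\|}2+\frac{\|H\|}\Delta\big(2\chi\|v\|+m-1\big)\Big].$$
The third inequality and $\Delta\le1$ then give (8). ∎

### A.5 Lemma 5.5

We use two classical facts about analytic functions $f$ on the unit disc with $f(0)=0$ and $f'(0)\neq0$ (Duren, 1983, Ch. 2). First, if $\operatorname{Re}(zf'/f)>0$, then $f$ is injective. Second, every injective $f$ satisfies Koebe's growth theorem:
$$\frac{|f'(0)||z|}{(1+|z|)^2}\le|f(z)|\le\frac{|f'(0)||z|}{(1-|z|)^2}.\tag{17}$$
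Let $\mathcal K(z)=z/(1-z)^2$ be the Koebe function, which is injective on the disc. Composing with $\mathcal K$ to handle bounded functions, as we do below, is a classical device associated with Pick.

*Proof. (I) A Scalar Problem.* We claim that
$$\gamma=\max\Big\{\frac{a^2}d:\ 0<a<1,\ 0<d\le1,\ \mathcal K(a)\le(\iota-1)\frac d{(1+d)^2}\Big\}.\tag{18}$$
Substitute $a=\frac{X-1}{X+1}$ and $d=\frac{1-Y}{1+Y}$, with $X>1$ and $0\le Y<1$. The constraint becomes $X^2+(\iota-1)Y^2\le\iota$. The objective increases with $X$, so we may assume equality. Along this curve,
$$\frac{\partial}{\partial Y}\log\frac{a^2}d=\frac2{1-Y^2}\Big(1-\frac{2Y}X\Big).$$
Since $Y/X$ increases from $0$ to $1$, the unique maximum has $Y=X/2$. There $X=s$, which proves (18). The point $Y=0$ has value $\rho_{\rm CG}^2$, so we also obtain $\gamma>\rho_{\rm CG}^2$.

*(II) An Injective Map.* Let $t(z)=\frac{\iota+1}2-\frac{\iota-1}4(z+z^{-1})$. This sends the unit circle onto $[1,\iota]$, and $t(\rho_{\rm CG})=0$. For $|\zeta|=1$,
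$$|t(z)-t(\zeta)|=\frac{\iota-1}{4|z|}\,|1-\zeta z|\,|1-\bar\zeta z|.\tag{19}$$
Write the zeros of $p$ as $t(\zeta_1),\dots,t(\zeta_I)$ with $|\zeta_j|=1$, and set $\zeta_{I+j}=\bar\zeta_j$. Define
$$f(z)=z\prod_{j=1}^{2I}(1-\zeta_jz)^{-1/I},\qquad\text{so that}\qquad\frac{zf'(z)}{f(z)}=\frac1{2I}\sum_{j=1}^{2I}\frac{1+\zeta_jz}{1-\zeta_jz}.$$
The last expression has positive real part, so $f$ is injective on the disc. By (19), $|p(t(z))|$ is a constant multiple of $|f(z)|^{-I}$.

*(III) The Polynomial on an Ellipse.* Note that $4\mathcal K(\rho_{\rm CG})=\iota-1$. Choose $\rho'\in(\rho_{\rm CG},1)$ with $4\mathcal K(\rho')=(1+1/I)(\iota-1)$, and put $R=\rho_{\rm CG}/\rho'$. Then $R>\rho_{\rm CG}$, and the mean value theorem gives $1-R\ge c_\iota/I$.

Let $P_-$ and $P_+$ be the minimum and maximum of $|p|$ on the ellipse $\mathcal E=t(\{|z|=R\})$. The function $\varphi(z)=f(Rz)/\max_{|z'|=R}|f(z')|$ maps the disc injectively into itself, and
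$$|\varphi(z)|^I=P_-/|p(t(Rz))|.$$
Since $p(0)=1$, we have
$$a:=|\varphi(\rho')|=P_-^{1/I},\qquad d:=\min_{|z|=1}|\varphi(z)|=(P_-/P_+)^{1/I}.$$

Apply (17) to the injective functions $\mathcal K(e^{\mathrm i\vartheta}\varphi)$. For the upper bound, choose $\vartheta$ so that $e^{\mathrm i\vartheta}\varphi(\rho')>0$. For the lower bound, choose it so that $e^{\mathrm i\vartheta}\varphi(z)<0$, and let $z$ approach a boundary point where $|\varphi|=d$. This gives
$$\mathcal K(a)\le|\varphi'(0)|\,\mathcal K(\rho'),\qquad\frac{|\varphi'(0)|}4\le\frac d{(1+d)^2}.$$
Since $\mathcal K(a/c)\le\mathcal K(a)/c$ for $c\ge1$, the pair $\big(a/(1+1/I),\,d\big)$ is feasible in (18). Therefore
$$P_-P_+=(a^2/d)^I\le e^2\gamma^I.\tag{20}$$

*(IV) The Residual.* Choose $\lambda\in\mathcal E$ with $|p(\lambda)|=P_-$. Then $|\lambda|\le C_\iota$, and (19) shows that its distance to $[1,\iota]$ is at least $c_\iota/I^2$.

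The polynomial $q(t)=(1-p(t)/p(\lambda))/(t-\lambda)$ has degree $I-1$. The complex vector $y=q(A)u$ satisfies
$$Ay-\lambda y=u-r/p(\lambda).$$
By (4), $y^*r=0$, so $y^*Ay-\lambda\|y\|^2=y^*u$. The left side has modulus at least $c_\iota I^{-2}\|y\|^2$, which gives $\|y\|\le C_\iota I^2\|u\|$. Substituting this into the last display yields $\|r\|\le C_\iota I^2P_-\|u\|$.

The ellipse $\mathcal E$ encloses $[1,\iota]$, so $\max_{[1,\iota]}|p|\le P_+$ by the maximum principle. Multiplying these two bounds and applying (20) proves the lemma. ∎
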